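# Estimating Means with User-Level Differential Privacy under a Compute Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best accuracy that a mean estimator with user-level differential privacy (DP) can achieve when it may read only $B$ examples. The question arises from the work of Charles et al. (2024), who compare example-level sampling (ELS) with user-level sampling (ULS) at equal compute. For a hierarchical Gaussian model extending their mean estimation task, we give upper and lower bounds that match in every parameter up to logarithmic factors. With $N$ users and identity covariance in dimension $d$, privacy and compute interact through a squared error term $d^{3/2}/(\varepsilon NB)$. For a general covariance, $d^{3/2}$ becomes its Schatten $2/3$-quasinorm. We also show that ELS and ULS pay at least $d^2/(\varepsilon NB)$, up to logarithms, however they are tuned. Both can therefore need about $\sqrt d$ times more compute than is necessary. The optimal algorithm obtains part of its privacy from examples that it never reads.

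## 1 Introduction

User-level DP protects everything that one person contributes to a dataset. Its statistical theory describes how the error falls as users store more examples [1, 11, 17, 19]. In large-scale training, however, users may store far more examples than the learner can afford to process. The learner must then decide which examples to read, and this decision affects both privacy and accuracy.

Charles et al. [8] study two ways to make the decision in DP-SGD. ELS samples examples and clips each gradient. ULS samples users, averages several gradients from each, and clips the average. At equal numbers of gradient evaluations, they find that ULS is usually better when each user's gradients are diverse. Their comparison suggests a question: *what is the best error achievable by any user-level private algorithm with the same compute, and does either method achieve it?*

**Setting.** We study the mean estimation task of [8, Section 4], with a worst-case mean and an arbitrary known covariance. Compute is the total number of examples read. A gradient evaluation reads one example, so our lower bounds cover gradient methods with any number of steps. Privacy must hold on all datasets. The Gaussian model is used only to measure accuracy.

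**Contributions.** First, we characterize the minimax error up to logarithmic factors (Theorem 1). Four of the five terms in the rate have counterparts in earlier work with unlimited compute or with example-level privacy. The fifth couples the budget to the number of users and, to our knowledge, is new. Our lower bound holds for all adaptive algorithms, and our algorithm runs in polynomial time.

Second, we characterize the minimax error of algorithms that read each user's examples in a fixed order (Theorem 2). Its square can be larger by a factor of about $\sqrt d$, and the lower bound applies to every configuration of ELS and ULS. The gap measures the value of hiding which of a user's examples were read.

## 2 Algorithms and Optimal Rates under a Compute Budget

A dataset consists of vectors $x_{u,j}\in\mathbb R^d$, for users $u\in[N]$ and examples $j\in[K]$. We write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An algorithm is *private* if its output laws satisfy this relation whenever one user's data is replaced.

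Algorithms may choose what to read adaptively, and only their output is released. An algorithm has *budget* $B\in\mathbb N$ if, on every dataset, it reads at most $B$ distinct examples in expectation.

**Data model.** For a known matrix $\Sigma\succ0$ and a known within-user correlation $\rho\in[0,1]$, let
$$x_{u,j}=\theta+\Sigma^{1/2}\big(\sqrt\rho\,\xi_u+\sqrt{1-\rho}\,z_{u,j}\big),$$
where the $\xi_u,z_{u,j}$ are independent standard Gaussian vectors. The task in [8] has $\Sigma$ proportional to the identity. A user's average has covariance $\kappa\Sigma$, where
$$\kappa=\rho+(1-\rho)/K.$$
An estimator is *$\alpha$-accurate* if $\Pr(|\hat\theta-\theta|\le\alpha)\ge2/3$ for every $\theta\in\mathbb R^d$. Here $|\cdot|$ is the Euclidean norm.

Throughout, $c,C$ denote positive absolute constants that may change between occurrences, and $L=\log(1/\delta)\ge1$. We assume
$$\varepsilon\le1,\qquad \delta\le\frac1{NKd},\qquad \min\{\varepsilon N,B\}\ge C_0L^3,\tag{1}$$
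where $C_0$ is a sufficiently large absolute constant. In particular, $\delta\le\varepsilon/C_0$.

**Optimal rates.** Let $s_p=(\operatorname{tr}\Sigma^p)^{1/p}$. Then $s_1\le s_{2/3}\le s_{1/2}$, and for $\Sigma=I$ these equal $d$, $d^{3/2}$ and $d^2$. Define
$$R_p(B)=\kappa\left(\frac{s_1}{N}+\frac{s_{1/2}}{(\varepsilon N)^2}\right)+\frac{s_1}{B}+\frac{s_{1/2}}{B^2}+\frac{s_p}{\varepsilon NB}.$$

**Theorem 1.** *Assume (1). Every private, $\alpha$-accurate algorithm with budget $B$ satisfies*
$$\alpha^2\ge cR_{2/3}(B)/L.$$
*Conversely, there is a private polynomial-time algorithm that always makes at most $B$ reads and is $\alpha$-accurate with*
$$\alpha^2\le CL^7R_{2/3}(B).$$

Call an algorithm *sequential* if it reads each user's examples in their stored order. It may still decide, adaptively and secretly, which users to visit and how far to read.

**Theorem 2.** *Among sequential algorithms, both parts of Theorem 1 hold with $R_{1/2}$ in place of $R_{2/3}$.*

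*The bound $\alpha^2\ge cR_{1/2}(B)/L$ also holds for any estimator computed from a run of ELS or ULS that makes at most $B$ gradient evaluations in expectation and whose noise is calibrated to $(\varepsilon/2,\delta/3)$ by the accountants of [8]. The loss, optimizer, clip norm, group size, sampling rate and number of steps are arbitrary.*

The factors $2$ and $3$ convert the add-or-remove guarantee of [8] into a replacement guarantee. We prove the upper bounds in Appendix A and the lower bounds in Appendix B.

**The optimal algorithm.** Algorithm 1 first tests whether users have similar means and small covariances. It then averages fresh examples from users who pass. The matrix $\Gamma$, cohort size $n$ and group size $G$ are chosen in Appendix A.3.

> **Algorithm 1: Test, then sample**
>
> **Inputs:** $\Gamma\succ0$, $n$, $G$. For suitably large constants, set
> $$\varepsilon_0=\min\{1,\varepsilon N/(2n)\},\quad r=C\sqrt L,\quad J=\lceil CL\rceil,\quad \sigma=CGrL/\varepsilon_0.$$
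>
> 1. Sample $n$ users without replacement. Multiply every example read by $\Gamma^{-1/2}$.
> 2. Let $P_u$ be the law of a uniformly chosen example of user $u$, projected onto the ball of radius $Gr/4$ around that user's first example.
> 3. For each sampled user, form $2J$ independent averages $a_{u,i},a'_{u,i}$, $i\in[J]$, each of $G$ independent draws from $P_u$.
> 4. Link distinct users $u,v$ if $|\langle a_{u,i}-a_{v,i},\,a'_{u,i}-a'_{v,i}\rangle|>r^2$ for at most $2^{-13}J$ indices $i$.
> 5. Set $w_u=\max\{\deg(u)-n/2,0\}$ and $W=\sum_uw_u$. If $W=0$ or $W+\operatorname{Lap}(4n/\varepsilon_0)<3n^2/8$, return $0$.
> 6. Let $S$ be the sum of $nG$ fresh independent draws from the mixture $\sum_u(w_u/W)P_u$. Return $\Gamma^{1/2}\big(S+\mathcal N(0,\sigma^2I)\big)/(nG)$.

## 3 Understanding the Rate

**Why the exponent is $3/2$.** We first explain the rate informally, for $\Sigma=I$, $\rho=0$, $\varepsilon=1$ and large $K$. Suppose that we read $G=B/N\ge\sqrt d$ examples per user. Their average is at squared distance about $d/G$ from $\theta$. ULS adds enough noise to hide an arbitrary vector of this length.

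An observer who knows all of the user's examples still does not know the direction of this vector, because the sample is secret. What the observer can exploit is a shift shared by the user's examples. With $G$ samples, a test detects any such shift whose squared length is much larger than $\sqrt d/G$. Noise of variance $\sqrt d/G$ per coordinate should therefore suffice for users who pass. It should also be necessary, since smaller shifts go undetected. Dividing by $N^2$ and summing over coordinates gives $d^{3/2}/(NB)$.

**Compute needed for a target error.** Let $\Sigma=I$ and $\alpha\le1$. Suppose that $\alpha^2$ exceeds the two budget-independent terms of $R_p$ by a factor $CL^7$, so that the target is attainable. Our theorems give the following budgets, up to powers of $L$.

| Algorithms | Examples that must be read |
|---|---|
| Non-private | $d/\alpha^2$ |
| Private | $(d/\alpha^2)\,\big(1+\sqrt d/(\varepsilon N)\big)$ |
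| Private and sequential (a lower bound for ELS and ULS) | $(d/\alpha^2)\,\big(1+d/(\varepsilon N)\big)$ |

Privacy thus stops costing additional reads at about $\sqrt d/\varepsilon$ users. ELS and ULS need at least about $d/\varepsilon$ users to reach this point.

**Unread examples help.** Take $\Sigma=I$, $\rho=0$, $\varepsilon=1$, $N=\sqrt d$, $K=d$ and $\delta=d^{-3}$, and ignore logarithms. With unlimited compute, the optimal squared error is of order $1$. Algorithm 1 attains it with $d$ reads. ELS and ULS need $d^{3/2}$ gradient evaluations, which is the size of the dataset.

Now suppose that each user stores only $\sqrt d$ examples, so that $d$ reads exhaust the dataset. Every private algorithm then has squared error of order at least $\sqrt d$. The improvement depends on the presence of the examples left unread.

## 4 Related Work

### 4.1 Comparison to Charles et al.

The fixed-compute comparison and the isotropic data model come from [8]. Its accountants are tight for the worst-case behavior of ELS and ULS, and it notes the absence of a general utility theorem. Theorem 2 gives a utility lower bound for both methods, and Theorem 1 shows that a different algorithm goes polynomially below it.

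### 4.2 Theoretical Advances in Private Mean Estimation

**Unlimited compute.** User-level rates are known for bounded data [17, 19], heavy-tailed data [1] and heterogeneous users [11]. These results measure users and stored examples. Applying such an algorithm to a truncated dataset gives a sequential algorithm, which is subject to Theorem 2. For $K=1$, Dagan et al. [12] establish the rate $s_1/N+s_{1/2}/(\varepsilon N)^2$ up to logarithms. The first two terms of $R_p$ are this rate applied to user averages.

**Limited compute.** Blocki et al. [5] show that DP and sublinear query complexity can be incompatible. Menart and Nikolov [18] prove gradient complexity lower bounds for example-level DP. Their bound for smooth losses corresponds to the isotropic case of $s_1/B+s_{1/2}/B^2$. When $K=1$, the term $s_{2/3}/(\varepsilon NB)$ is dominated by the others, so it does not arise in that setting.

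**Techniques.** Our weights adapt FriendlyCore [23] and propose-test-release [13]. The inner-product statistic is a variant of high-dimensional two-sample tests [2, 9], and second-moment calculations for Gaussian mixtures are classical [15]. The lower bounds build on fingerprinting [6, 7, 14] and on the use of group privacy in lower bounds [6, 21]. The $2/3$-quasinorm also appears in identity testing [24].

## 5 Discussion

Stored examples and examples read are separate resources under user-level DP, and both enter the optimal rate. ELS and ULS gain privacy from uncertainty about how much a user contributed. In high dimension, uncertainty about which examples were contributed can save a further factor of $\sqrt d$ in compute.

**Limitations.** Our bounds differ by a factor of order $L^8$, and the constants in Algorithm 1 are not practical. Accuracy is proved for Gaussian data with known $\Sigma$ and $\rho$. Dimension-free rates require knowledge of the covariance even with unlimited compute [16]. Algorithm 1 can privately aggregate arbitrary gradients, but we do not prove that it gives optimal training for general losses.

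## References

1. S. Agarwal, G. Kamath, M. Majid, A. Mouzakis, R. Silver, J. Ullman. Private mean estimation with person-level differential privacy. arXiv:2405.20405.
2. Z. Bai, H. Saranadasa. Effect of high dimension: by an example of a two sample problem. *Statistica Sinica*, 1996.
3. B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS, 2018.
4. Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022.
5. J. Blocki, H. Fichtenberger, E. Grigorescu, T. Mukherjee. Differential privacy and sublinear time are incompatible sometimes. arXiv:2407.07262.
6. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
7. T. Cai, Y. Wang, L. Zhang. The cost of privacy. *Annals of Statistics*, 2021.
8. Z. Charles, A. Ganesh, R. McKenna, H. B. McMahan, N. Mitchell, K. Pillutla, K. Rush. Fine-tuning large language models with user-level differential privacy. arXiv:2407.07737.
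9. S. X. Chen, Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics*, 2010.
10. C. Choquette-Choo, A. Ganesh, T. Steinke, A. Thakurta. Privacy amplification for matrix mechanisms. ICLR, 2024.
11. R. Cummings, V. Feldman, A. McMillan, K. Talwar. Mean estimation with user-level privacy under data heterogeneity. NeurIPS, 2022.
12. Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS, 2024.
13. C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
14. C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
15. Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
16. R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.
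17. D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. NeurIPS, 2021.
18. M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
19. S. Narayanan, V. Mirrokni, H. Esfandiari. Tight and robust private mean estimation with few users. ICML, 2022.
20. E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.
21. T. Steinke, J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.
22. J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
23. E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML, 2022.
24. G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. FOCS, 2014.

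## A Proofs of the Upper Bounds

We prove $(\varepsilon,O(\delta))$-DP. Running the algorithm with $\delta^2$ in place of $\delta$ then gives $(\varepsilon,\delta)$-DP and changes only constants. Besides the standard Laplace and Gaussian mechanisms, we use three published results.

- **Matrix Chernoff [22].** Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|_{\rm op}\le a^2$ and $\|\sum_i\mathbb EX_i\|_{\rm op}\le a^2$. For $t\ge e$, we have $\Pr(\|\sum_iX_i\|_{\rm op}\ge ta^2)\le d(e/t)^t$.
- **Hypercontractivity [20].** Let $O_th(z)=\mathbb Eh(tz+\sqrt{1-t^2}Z)$ with $Z$ standard Gaussian. For $p\ge2$ and $0\le t\le(p-1)^{-1/2}$, we have $\|O_th\|_p\le\|h\|_2$ under Gaussian measure.
- **Subsampling [3].** Running an $(\varepsilon_0,\delta_0)$-DP algorithm on $n$ of $N$ users, sampled without replacement, is $\big(\log(1+\frac nN(e^{\varepsilon_0}-1)),\frac nN\delta_0\big)$-DP.

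We also use an elementary estimate. Let $A$ have singular values $a_i$ with $|\beta|a_i\le1/2$. For independent standard Gaussian vectors $g,g'$,
$$\mathbb Ee^{\beta g^\top Ag'}=\prod_i(1-\beta^2a_i^2)^{-1/2}\le e^{\beta^2\|A\|_F^2}.\tag{2}$$
The upper bound also holds for vectors of independent uniform signs, by applying $\cosh t\le e^{t^2/2}$ to each vector in turn.

### A.1 Hiding a random sum, and testing the hypotheses

The first lemma shows that noise can hide a random sum whose length far exceeds the noise scale.

**Lemma 1.** *Let $y_1,\dots,y_k$ be independent copies of a random vector $y\in\mathbb R^d$ such that*
$$|y|\le a,\qquad k|\mathbb Ey|\le a,\qquad k\|\mathbb Eyy^\top\|_F\le a^2.$$
*If $\delta\le\varepsilon'\le1$ and $\sigma\ge CaL/\varepsilon'$, then*
$$\sum_iy_i+\mathcal N(0,\sigma^2I)\ \approx_{\varepsilon',O(\delta)}\ \mathcal N(0,\sigma^2I).$$

*Proof.* Let $S=\sum_iy_i$, $\lambda=8La^2$ and $\mathcal E=\{\|\sum_iy_iy_i^\top\|_{\rm op}\le\lambda\}$. Matrix Chernoff and $d\le1/\delta$ give $\Pr(\mathcal E^c)\le\delta^7$.

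Put $m=\mathbb E[S\mid\mathcal E]$. Since $\|\operatorname{Cov}S\|_{\rm op}\le a^2$, Cauchy–Schwarz in each direction gives
$$|m-\mathbb ES|\le a\sqrt{\Pr(\mathcal E^c)}/\Pr(\mathcal E)\le a.$$
Hence $|m|\le2a$. Let $X$ have the law of $S-m$ given $\mathcal E$, and let $X_1,\dots,X_4$ be independent copies of $X$. Set $\beta=L/\sigma^2$, so that $\beta\lambda\le1/8$.

*Step 1: a second-moment bound.* Since $X$ is centered, Jensen's inequality gives
$$\mathbb Ee^{\beta\langle X_1,X_2\rangle}\le\mathbb Ee^{\beta\langle X_1-X_3,X_2-X_4\rangle}.$$
Take four independent unconditioned samples $(y_i^{(1)}),\dots,(y_i^{(4)})$. Define
$$h_i=y_i^{(1)}-y_i^{(3)},\quad h'_i=y_i^{(2)}-y_i^{(4)},\quad H=\sum_ih_ih_i^\top,\quad H'=\sum_ih'_ih_i'^\top.$$
If all four samples satisfy $\mathcal E$, then the event $\mathcal E'=\{\|H\|_{\rm op},\|H'\|_{\rm op}\le4\lambda\}$ holds. Therefore
$$\mathbb Ee^{\beta\langle X_1,X_2\rangle}\le\Pr(\mathcal E)^{-4}\,\mathbb E\big[e^{\beta\sum_{i,j}\langle h_i,h'_j\rangle}\mathbf 1_{\mathcal E'}\big].$$

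Multiplying the $h_i,h'_j$ by independent uniform signs preserves their joint law and leaves $H,H'$ unchanged. The matrix $(\langle h_i,h'_j\rangle)_{i,j}$ has squared Frobenius norm $\operatorname{tr}HH'$, and on $\mathcal E'$ its operator norm is at most $4\lambda$. By (2), the last expectation is at most $\mathbb E[e^{\beta^2\operatorname{tr}HH'}\mathbf 1_{\|H\|_{\rm op}\le4\lambda}]$.

Independent variables $t_i\in[0,1]$ satisfy $\mathbb Ee^{\sum t_i}\le e^{2\sum\mathbb Et_i}$. Let $V=\mathbb EH$, so that $\|V\|_F\le2a^2$. We apply this inequality first to $t_i=\beta^2h_i'^\top Hh'_i\le16\beta^2\lambda a^2\le1$, conditionally on $H$. We then apply it to $t_i=2\beta^2h_i^\top Vh_i\le16\beta^2a^4\le1$. This gives
$$\mathbb E\big[e^{\beta^2\operatorname{tr}HH'}\mathbf 1_{\|H\|_{\rm op}\le4\lambda}\big]\le\mathbb Ee^{2\beta^2\operatorname{tr}HV}\le e^{4\beta^2\|V\|_F^2}\le e^{16\beta^2a^4}.$$
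With $\eta=\varepsilon'/12$, our assumptions on $\sigma$ and $\delta$ now yield
$$\mathbb Ee^{\beta\langle X_1,X_2\rangle}\le(1-\delta^7)^{-4}e^{16\beta^2a^4}\le1+\eta^2.$$

*Step 2: indistinguishability.* Let $\gamma$ be standard Gaussian measure. The density of $bX+\mathcal N(0,I)$ relative to $\gamma$ is
$$\ell_b(z)=\mathbb Ee^{b\langle X,z\rangle-b^2|X|^2/2}.$$
Gaussian integration gives $O_t\ell_b=\ell_{tb}$ and $\|\ell_b-1\|_2^2=\mathbb Ee^{b^2\langle X_1,X_2\rangle}-1$. Hypercontractivity with $b=\sqrt\beta$ and $t=L^{-1/2}$ therefore gives $\|\ell_{1/\sigma}-1\|_{L+1}\le\eta$.

Split any event $E$ according to whether $|\ell_{1/\sigma}-1|>e\eta$. By Markov's inequality,
$$(1-e\eta)(\gamma(E)-\delta)\le\int_E\ell_{1/\sigma}\,d\gamma\le(1+e\eta)\gamma(E)+\delta.$$
Thus $X+\mathcal N(0,\sigma^2I)\approx_{\varepsilon'/2,\delta}\mathcal N(0,\sigma^2I)$. The shift by $m$ costs a further $(\varepsilon'/2,\delta)$ by the Gaussian mechanism. Removing the conditioning costs $\delta^7$ in total variation. ∎

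The next lemma shows that one statistic tests both moment conditions. Let $m_u,V_u$ be the mean and covariance of $P_u$, and define
$$\Lambda_{uv}=(m_u-m_v)(m_u-m_v)^\top+(V_u+V_v)/G,\qquad f_{uv}=\|\Lambda_{uv}\|_F.$$

**Lemma 2.** *For every dataset and cohort, with probability at least $1-\delta$, Algorithm 1 links every pair with $f_{uv}\le2^{-7}r^2$ and no pair with $f_{uv}>2r^2$.*

*Proof.* Fix a pair and drop its subscripts. Each statistic in step 4 has the form $Z=\langle D,D'\rangle$, where $D,D'$ are independent copies of $m_u-m_v+\sum_{i=1}^Gq_i$. The $q_i$ are independent copies of a centered vector $q$ with $|q|\le r$ and $G\,\mathbb Eqq^\top\preceq\Lambda$.

Since $\mathbb EDD^\top=\Lambda$, we have $\mathbb EZ^2=f^2$. If $f\le2^{-7}r^2$, Markov's inequality gives $\Pr(|Z|>r^2)\le2^{-14}$.

Suppose that $f>2r^2$. For any matrix $A$, expanding the fourth power gives
$$\mathbb E\Big|\sum_iAq_i\Big|^4\le3(G\,\mathbb E|Aq|^2)^2+G\,\mathbb E|Aq|^4.$$
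Together with $|x+y|^4\le8|x|^4+8|y|^4$, this implies
$$\mathbb E|AD|^4\le24(\operatorname{tr}A\Lambda A^\top)^2+8G\,\mathbb E|Aq|^4.\tag{3}$$
For an independent copy $q'$ of $q$, we also have
$$G\,\mathbb E(q^\top\Lambda q)^2\le r^2f^3\le f^4,\qquad G^2\,\mathbb E\langle q,q'\rangle^4\le r^4f^2\le f^4.$$
Applying (3) to $D'$ with $A=\Lambda^{1/2}$ and with $A=q^\top$ shows that $\mathbb E(D'^\top\Lambda D')^2$ and $G\,\mathbb E\langle q,D'\rangle^4$ are each at most $32f^4$. Applying it to $D$ with $A=D'^\top$ then gives $\mathbb EZ^4\le2^{10}f^4$. By the Paley–Zygmund inequality,
$$\Pr(|Z|>r^2)\ge\Pr(Z^2>f^2/2)\ge2^{-12}.$$

In either case, Hoeffding's inequality bounds the probability of a wrong decision by $e^{-cJ}\le\delta^3$. There are at most $n^2\le\delta^{-2}$ pairs. ∎

### A.2 Privacy

**Lemma 3.** *If $G\ge L$ and $n\varepsilon_0\ge64L$, then Algorithm 1 is $(\varepsilon,O(\delta))$-DP.*

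*Proof.* By subsampling and $e^{\varepsilon_0}-1\le2\varepsilon_0$, it suffices to prove $(\varepsilon_0,O(\delta))$-DP on a fixed cohort. Consider two cohorts that differ in the data of user $u_*$, and use primes for the second. Use the same example indices in step 3 of both runs. Except with probability $2\delta$, the conclusion of Lemma 2 holds in both. Fix such indices.

The two graphs differ only in edges at $u_*$, so $\|w-w'\|_1\le2n$. If $\min\{W,W'\}<n^2/4$, then both totals are below $5n^2/16$. Each run then returns $0$ except with probability $e^{-n\varepsilon_0/64}\le\delta$.

Assume now that $W,W'\ge n^2/4$. The Laplace test costs $\varepsilon_0/2$, so it remains to compare step 6. Put $\pi=w/W$ and $\pi'=w'/W'$. Then $\|\pi-\pi'\|_1\le16/n$ and $\pi_{u_*}\le2/n$, so
$$\omega:=1-\sum_{u\ne u_*}\min\{\pi_u,\pi'_u\}\le10/n.$$
The two sampling distributions can thus be written as $(1-\omega)Q_0+\omega Q$ and $(1-\omega)Q_0+\omega Q'$. Here $Q$ and $Q'$ are mixtures over users of positive weight in their respective runs.

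Since $\omega<1$, some $v\ne u_*$ has positive weight in both runs. Its mean $m_v$ is the same in both. In either run, a user $u$ of positive weight shares a neighbor with $v$, since both have degree above $n/2$. The Frobenius norm is monotone on positive semidefinite matrices, so Lemma 2 gives
$$|m_u-m_v|\le3r,\qquad\|V_u\|_F\le2Gr^2.$$
Consequently, if $x$ is drawn from $Q$ or $Q'$, then $y=x-m_v$ satisfies
$$|y|\le4Gr,\qquad|\mathbb Ey|\le3r,\qquad\|\mathbb Eyy^\top\|_F\le11Gr^2.$$

In both runs, the number $k$ of draws from the second component has law $\operatorname{Binom}(nG,\omega)$. Hence $\Pr(k>30G)\le e^{-30G+10(e-1)G}\le\delta$. Condition on a value $k\le30G$ and on the draws from $Q_0$.

Apply Lemma 1 with $a=90Gr$ and $\varepsilon'=\varepsilon_0/4$. In each run, the noisy sum of the remaining $k$ draws is $(\varepsilon_0/4,O(\delta))$-indistinguishable from the same law $\mathcal N(km_v,\sigma^2I)$. Step 6 therefore costs $(\varepsilon_0/2,O(\delta))$. ∎

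### A.3 Accuracy

Write $M=\varepsilon N$. For a positive integer $b$, define
$$n(b)=\min\big\{N,\ b,\ \lceil\max\{M,\ M^2s_1/s_{1/2}\}\rceil\big\}.$$

**Lemma 4.** *For $n=n(b)$ and $p\in\{1/2,2/3\}$,*
$$\frac{\kappa s_1}{n}+\frac{\kappa s_{1/2}+s_p\,n/b+s_{1/2}\,n^2/b^2}{\min\{n,M\}^2}\le CR_p(b).$$

*Proof.* For the first term, use $\kappa\le1$ and $1/n\le1/N+1/b+s_{1/2}/(M^2s_1)$. For the second, there are three cases.

- If $n<M$, then $n=b$, and the term is at most $3s_{1/2}/b^2$.
- If $M\le n\le2M$, it is at most $\kappa s_{1/2}/M^2+2s_p/(Mb)+4s_{1/2}/b^2$.
- If $n>2M$, then $n\le2M^2s_1/s_{1/2}$. Since $n\le b$ and $s_p\le s_{1/2}$, the term is at most $\kappa s_{1/2}/M^2+4s_1/b$. ∎

*Proof of the upper bound in Theorem 1.* Take $b=\lfloor B/(CL^2)\rfloor$, $n=n(b)$ and $G=\lceil Lb/n\rceil$. The algorithm makes at most $(2J+2)nG\le B$ reads. By (1), the hypotheses of Lemma 3 hold. Choose
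$$\Gamma=(\kappa+G^{-2})\operatorname{tr}(\Sigma^{1/2})\,\Sigma^{1/2}+G^{-1}(\operatorname{tr}\Sigma^{2/3})^{1/2}\,\Sigma^{2/3}.$$
The transformed covariance $\tilde\Sigma=\Gamma^{-1}\Sigma$ and the matrix $\Gamma$ satisfy
$$t:=\operatorname{tr}\tilde\Sigma\le\frac1{\kappa+G^{-2}},\qquad\|\tilde\Sigma\|_F\le G,\qquad\operatorname{tr}\Gamma=(\kappa+G^{-2})s_{1/2}+\frac{s_{2/3}}G.$$

Let $e_{u,j}=\sqrt{1-\rho}\,\tilde\Sigma^{1/2}z_{u,j}$, and let $\bar x_u$ be the average of user $u$. Gaussian concentration, (2), and a union bound over $O(NK^2)\le O(\delta^{-2})$ events show that, with probability at least $1-\delta$, for all $u$ and $i\ne j$,
$$|e_{u,j}|^2\le CLt,\qquad|\langle e_{u,i},e_{u,j}\rangle|\le CLG,\qquad|\Gamma^{-1/2}(\bar x_u-\theta)|^2\le CL\kappa t.$$
Since $t\le G^2$, no projection in step 2 is active once the constant in $r$ is large enough. Moreover,
$$\|V_u\|_F\le\Big\|\frac1K\sum_je_{u,j}e_{u,j}^\top\Big\|_F\le CL\Big(G+\frac t{\sqrt K}\Big).$$
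Using $1/(G\sqrt K)\le G^{-2}+\kappa$, we obtain $f_{uv}\le CL\le2^{-7}r^2$ for every pair.

Thus, except with probability $O(\delta)$, the graph is complete, $W\ge7n^2/16$, and step 5 passes. The output then coincides with an ideal estimator that averages $nG$ uniform draws from the cohort's examples and adds the same noise. The ideal estimator has mean squared error at most
$$\frac{\kappa s_1}n+\frac{s_1}{nG}+\frac{CL^3\operatorname{tr}\Gamma}{\min\{n,M\}^2}\le CL^3R_{2/3}(b)\le CL^7R_{2/3}(B),$$
by Lemma 4 and $G\ge b/n$. Markov's inequality completes the proof. ∎

*Proof of the upper bound in Theorem 2.* Let $n=n(B)$ and $G=\min\{K,\lfloor B/n\rfloor\}$. Represent each user by the average of their first $G$ examples, computed on demand. This is our model with one example per user and covariance $\kappa_G\Sigma$, where
$$\kappa_G=\rho+(1-\rho)/G\le\kappa+2n/B.$$
Apply Theorem 1 with budget $n\ge C_0L^3$. The resulting algorithm is sequential and makes at most $B$ reads. By Lemma 4, its squared accuracy is at most
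$$CL^7\kappa_G\left(\frac{s_1}n+\frac{s_{1/2}}{\min\{n,M\}^2}\right)\le CL^7R_{1/2}(B).\qquad∎$$

## B Proofs of the Lower Bounds

Fix a private, $\alpha$-accurate algorithm with budget $B$, where we may assume $\alpha>0$. Define
$$\psi(y)=\frac y{\sqrt{1+|y|^2/\alpha^2}},\qquad Y=\psi(\hat\theta-\theta),$$
so that $|Y|\le\alpha$ always. Lemmas 5–8 concern the case $\rho=0$.

We will use Wald's identity in the following form. Suppose that independent standard Gaussian vectors are revealed one at a time, and that the decision to include each in a sum $S$ is made before it is revealed. If the number of terms is bounded, then
$$\mathbb E|AS|^2=\|A\|_F^2\cdot\mathbb E[\text{number of terms}].\tag{4}$$

### B.1 Fingerprinting

Lemmas 5–7 adapt standard fingerprinting arguments [7, 14, 18] to our setting.

**Lemma 5.** *For every $A\succ0$ commuting with $\Sigma$, there is a $\theta$ such that*
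$$\mathbb E\Big\langle Y,A\sum_{u,j}z_{u,j}\Big\rangle\ge\tfrac15\operatorname{tr}(A\Sigma^{1/2}).$$
*The expectation of each summand is unchanged when it is restricted to the event that its example is read.*

*Proof.* The vector field $F(\theta)=A\Sigma^{1/2}\,\mathbb E_\theta Y$ is bounded and continuously differentiable. Differentiating the Gaussian density and $\psi$ gives
$$\operatorname{div}F=\mathbb E\Big\langle Y,A\sum_{u,j}z_{u,j}\Big\rangle-\mathbb E\operatorname{tr}\big(A\Sigma^{1/2}D\psi(\hat\theta-\theta)\big).$$
The Jacobian is symmetric and satisfies $D\psi(y)\succeq(1+|y|^2/\alpha^2)^{-3/2}I$. By accuracy, the subtracted term is at least $\frac23\,2^{-3/2}\operatorname{tr}(A\Sigma^{1/2})>0.23\operatorname{tr}(A\Sigma^{1/2})$.

By the divergence theorem, the average of $\operatorname{div}F$ over a ball tends to zero as the radius grows. Hence $\sup_\theta\operatorname{div}F\ge0$, which proves the first claim. For the second, $Y\mathbf 1\{x_{u,j}\text{ is unread}\}$ is independent of $z_{u,j}$. ∎

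**Lemma 6.** *Suppose that the users' datasets are independent, with arbitrary laws. Let $v\sim\mathcal N(0,I)$, and suppose that $v$ and one user's data are jointly independent of the other users and the algorithm's coins. Then*
$$\Pr\big(\langle Y,v\rangle>\alpha\sqrt{2L}\big)\le4\delta,\qquad\mathbb E\langle Y,v\rangle\le C\varepsilon\alpha.$$
*If the single user is replaced by a block of at most $1/\varepsilon$ users, with arbitrary dependence inside the block, the probability is at most $6\delta/\varepsilon$.*

*Proof.* Compute $Y'$ after replacing the user's or block's data by an independent copy. Put $X=\langle Y,v\rangle$ and $X'=\langle Y',v\rangle$. Given $Y'$, the variable $X'$ is a centered Gaussian with variance at most $\alpha^2$, so $\Pr(X'>\alpha\sqrt{2L})\le\delta$. For one user, $X\approx_{\varepsilon,\delta}X'$. For a block, group privacy gives $X\approx_{1,e\delta/\varepsilon}X'$. Both tail bounds follow.

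For the expectation, integrate the upper and lower tails, using $|X|,|X'|\le\alpha|v|$ and $\mathbb EX'=0$:
$$\mathbb EX\le(e^\varepsilon-1)\mathbb E|X'|+2\alpha\int_0^\infty\min\{\delta,\Pr(|v|>t)\}\,dt\le2\varepsilon\alpha+C\alpha\delta\sqrt{dL}.$$
By (1), $\delta\sqrt{dL}\le\varepsilon$. ∎

**Lemma 7.** *We have $\alpha^2\ge cs_1/B$ and $\alpha^2\ge cs_{1/2}/(LB^2)$. If $K=1$, then also $\alpha^2\ge cs_{1/2}/(\varepsilon N)^2$.*

*Proof.* Let $S$ be the sum of $z_{u,j}$ over the examples read. Lemma 5 with $A=\Sigma^{1/2}$ and (4) give $s_1/5\le\alpha\sqrt{s_1B}$, which is the first bound.

Now take $A=I$. By Lemma 6, the event that some $\langle Y,z_{u,j}\rangle$ exceeds $\alpha\sqrt{2L}$ has probability at most $4NKδ\le4/d$. By Cauchy–Schwarz and (4), it contributes at most $2\alpha\sqrt B$ to $\mathbb E\langle Y,S\rangle$. Hence $\sqrt{s_{1/2}}/5\le\alpha B\sqrt{2L}+2\alpha\sqrt B$, which gives the second bound.

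If $K=1$, summing the expectation bound of Lemma 6 over users gives $\sqrt{s_{1/2}}/5\le CN\varepsilon\alpha$. ∎

### B.2 The interaction term

An attacker does not know which examples were read, and so cannot use their sum as a fingerprint. We instead plant a common shift that is too small for the algorithm to detect reliably. Correlation with the examples read then forces correlation with the shift, which the attacker does know.

**Lemma 8.** *We have $\alpha^2\ge cs_{2/3}/(L\varepsilon NB)$.*

*Proof.* Define
$$U=\frac{\Sigma^{1/6}}{(\operatorname{tr}\Sigma^{2/3})^{1/4}},\qquad A=U(I+U^2)^{-1}.$$
Then $\operatorname{tr}U^4=1$ and $U/2\preceq A\preceq U$. It follows that
$$\|A\|_F^2\le\sqrt d,\qquad\operatorname{tr}(A\Sigma^{1/2})\ge\tfrac12\sqrt{s_{2/3}}.$$
Fix the $\theta$ provided by Lemma 5.

*Step 1: blocks.* Partition the users into at most $3\varepsilon N$ blocks, each of size at most $1/\varepsilon$. Give block $b$ an infinite sequence $z_{b,1},z_{b,2},\dots$ of independent standard Gaussians, and let the $j$-th distinct example read from it be $\theta+\Sigma^{1/2}z_{b,j}$. This does not change the law of the run.

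Let $n_b$ be the number of examples read from block $b$, rounded up to a power of two, with $n_b=0$ if none is read. Put $S_b=\sum_{j\le n_b}z_{b,j}$. The terms added by rounding are centered given the run. Therefore
$$\sum_b\mathbb En_b\le2B,\qquad\sum_b\mathbb E\langle Y,AS_b\rangle\ge\tfrac1{10}\sqrt{s_{2/3}}.\tag{5}$$

The event $\{n_b\ge j\}$ says that the number of reads exceeds the largest power of two strictly below $j$, or exceeds zero if $j=1$. It is determined by $z_{b,1},\dots,z_{b,j-1}$, the other blocks and the coins. Thus (4) gives $\mathbb E|AS_b|^2\le\sqrt d\,\mathbb En_b$.

*Step 2: a planted shift.* Fix $b$ and a power of two $m$, and consider
$$\mathcal E=\{n_b=m,\ \langle Y,AS_b\rangle>\alpha\sqrt{2Lm}\}.$$
Let $\mathcal F$ be generated by $z_{b,1},\dots,z_{b,m}$, the other blocks and the coins. Both $\mathcal E$ and $Y\mathbf 1_{\mathcal E}$ are $\mathcal F$-measurable.

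Define a second law $\Pr_1$ by setting $z_{b,j}=m^{-1/2}Uv+g_j$ for all $j$, where $v,g_1,g_2,\dots$ are independent standard Gaussians. This is the law of a run on a dataset whose examples in block $b$ are i.i.d. given $v$. Lemma 6 therefore applies to $v$.

Under $\Pr_1$, the vector $\zeta=m^{-1/2}\sum_{j\le m}z_{b,j}$ equals $Uv$ plus an independent standard Gaussian. Hence, given $\mathcal F$, the vector $v$ is Gaussian with mean $A\zeta$. On $\mathcal E$ we have $\langle Y,A\zeta\rangle>\alpha\sqrt{2L}$, so $\langle Y,v\rangle>\alpha\sqrt{2L}$ with conditional probability at least $1/2$. Thus
$$\Pr\nolimits_1(\mathcal E)\le12\delta/\varepsilon.$$

*Step 3: removing the shift.* Under both laws, the deviations of $z_{b,1},\dots,z_{b,m}$ from their average are independent of $\zeta$ and have the same distribution. On $\mathcal F$, the likelihood ratio of the original law to $\Pr_1$ is therefore that of $\mathcal N(0,I)$ to $\mathcal N(0,I+U^2)$. If $U$ has eigenvalues $u_i$, the second moment of this ratio under $\Pr_1$ is
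$$\prod_i\frac{1+u_i^2}{\sqrt{1+2u_i^2}}\le\prod_i\sqrt{1+u_i^4}\le\sqrt e.$$
Cauchy–Schwarz gives $\Pr(\mathcal E)\le5\sqrt{\delta/\varepsilon}$. Since $m\le2NK$, there are at most $CL$ possible values of $m$. By (1),
$$\Pr\big(\langle Y,AS_b\rangle>\alpha\sqrt{2Ln_b}\big)\le\frac{CL}{\sqrt{\varepsilon Nd}}\le d^{-1/2}.$$

*Step 4: summing.* By Cauchy–Schwarz and Step 1, this exceptional event contributes at most $\alpha\sqrt{\mathbb En_b}$ to $\mathbb E\langle Y,AS_b\rangle$. Hence (5) yields
$$\tfrac1{10}\sqrt{s_{2/3}}\le\alpha(\sqrt{2L}+1)\sum_b\sqrt{\mathbb En_b}\le\alpha(\sqrt{2L}+1)\sqrt{6\varepsilon NB}.\qquad∎$$

*Proof of the lower bound in Theorem 1.* For any $\rho$, the deviations $x_{u,j}-\bar x_u$ are independent of $\bar x_u\sim\mathcal N(\theta,\kappa\Sigma)$, and their law does not depend on $\theta$. Generating them internally gives a private, $\alpha$-accurate algorithm for $K=1$ and covariance $\kappa\Sigma$, with budget $\min\{B,N\}$. By Lemma 7,
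$$\alpha^2\ge\frac{c\kappa}L\left(\frac{s_1}N+\frac{s_{1/2}}{(\varepsilon N)^2}+\frac{s_1}B+\frac{s_{1/2}}{B^2}\right).\tag{6}$$
If $\rho\ge1/2$, then $\kappa\ge1/2$. Since $1/(\varepsilon NB)\le(\varepsilon N)^{-2}+B^{-2}$, (6) already gives $\alpha^2\ge cR_{1/2}(B)/L\ge cR_{2/3}(B)/L$.

If $\rho<1/2$, generate the offsets $\sqrt\rho\,\Sigma^{1/2}\xi_u$ internally instead. This gives an algorithm for independent examples of covariance $(1-\rho)\Sigma$, with the same privacy, accuracy and budget. Lemmas 7 and 8 supply the last three terms of $R_{2/3}$, and (6) supplies the first two. ∎

### B.3 Sequential algorithms, ELS and ULS

*Proof of the lower bound in Theorem 2.* It remains to prove $\alpha^2\ge cs_{1/2}/(L\varepsilon NB)$. The case $\rho\ge1/2$ was settled above. Generating offsets internally preserves sequential reading, so we may assume $\rho=0$. If $B\le\varepsilon N$ or $B\ge\varepsilon NK$, the required term is dominated by a term in Theorem 1.

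Otherwise, let $m=\lceil B/(\varepsilon N)\rceil\le K$, and let $n_u$ be the number of examples read from user $u$. Lemma 5 with $A=I$ gives
$$\tfrac15\sqrt{s_{1/2}}\le\sum_u\mathbb E\Big\langle Y,\sum_{j\le m}z_{u,j}\Big\rangle+\mathbb E\Big\langle Y,\sum_u\sum_{m<j\le n_u}z_{u,j}\Big\rangle.$$
By Lemma 6, the first term is at most $CN\varepsilon\alpha\sqrt m$. The same lemma shows that, except with probability $4NK\delta\le4/d$,
$$\Big\langle Y,\sum_{m<j\le i}z_{u,j}\Big\rangle\le\alpha\sqrt{2Li}\qquad\text{for all }u\text{ and all }m<i\le K.$$
The exceptional event contributes at most $2\alpha\sqrt B$ to the second term, by (4). Since $\sqrt{n_u}\le n_u/\sqrt m$ whenever $n_u>m$, the remainder is at most $\alpha B\sqrt{2L/m}$. Altogether, $\sqrt{s_{1/2}}\le C\alpha\sqrt{L\varepsilon NB}$, as required.

Finally, consider ELS or ULS. Modify the method so that the $i$-th distinct index it requests from user $u$ is always answered with $x_{u,i}$. The modified method is sequential. Its requests are independent of the data and each user's examples are exchangeable, so its accuracy is unchanged.

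To check privacy, compare it with the run in which user $u$'s clipped contributions are replaced by zero. Fix the sampling randomness of all other users. Given the earlier noisy gradients, the next contribution of $u$, in units of the clip norm, is a random vector $x$ with $|x|\le X$. The count $X$ is independent of the past. Its law is $\operatorname{Binom}(G,p)$ for ELS with group size $G$ and rate $p$, and $\operatorname{Bern}(q)$ for ULS with rate $q$.

By [10, Lemma 4.5], the condition $|x|\le X$ implies that the hockey-stick divergences between $\mathcal N(x,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$, in either order, are at most the corresponding divergences between $\mathcal N(X,\sigma^2)$ and $\mathcal N(0,\sigma^2)$. Such conditional bounds compose adaptively to the bound given by the product of these pairs [4, Theorem 10]. This product is the pair used by the accountants of [8].

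The modified run is therefore $(\varepsilon/2,\delta/3)$-indistinguishable from the zeroed run, which does not depend on the data of $u$. Two such comparisons give $(\varepsilon,\delta)$-DP under replacement, and the sequential lower bound applies. ∎
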